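\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\D}{\operatorname{D}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}

\title{Exact asymptotics for profile likelihood graphon estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the large-sample behavior of the maximum profile likelihood graphon estimator. Once the number $k$ of fitted classes is large relative to the average degree, the maximized profile log-likelihood of an $n$-node network equals its log marginal likelihood under the unknown graphon, plus $n\log k$, plus $o_P(n)$. Under a two-sided H\"older condition of order $\alpha$, the threshold is $k_0=(n\rho_n)^{1/(2\alpha)}$, where $\rho_n$ is the edge density, and the Kullback--Leibler loss of the estimator is $n\log(k/k_0)+O_P(n)$. It follows that the oracle bandwidth for network histograms is too narrow in sparse networks, and that $n\log k$ is the exact minimal penalty for choosing $k$. The results cover average degrees above $\log^3n$, and $k$ up to nearly $\sqrt n$.
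\end{abstract}

\section{Introduction}

A standard way to summarize a large network is to sort its nodes into many classes by maximum likelihood, and to report the edge density between each pair of classes (Bickel and Chen, 2009; Choi, Wolfe and Airoldi, 2012). Wolfe and Olhede (2013) proposed this as a nonparametric estimator of a graphon, and it remains in use as the network histogram (Olhede and Wolfe, 2014; Song and Olhede, 2026). Minimax rates for the problem are known (Gao, Lu and Zhou, 2015; Klopp, Tsybakov and Verzelen, 2017), but they do not say what this estimator does at a given graphon. Its bandwidth theory therefore rests on an oracle who supplies the node labels.

In this article we analyze the estimator with its labels estimated. We find the maximized profile likelihood to within $o_P(1)$ per node, and the loss of the estimator to within $O_P(1)$ per node. One principle governs both. Whatever freedom the graphon leaves in the choice of labels is spent on fitting noise, at the rate of exactly one unit of log-likelihood for each unit of entropy.

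Maximizing over labels thus gives the same answer as summing over them, even though most of the fitted structure is spurious. This is an analogue of Wilks' theorem for blockmodels with a growing number of classes. It shows how many classes a network can support, and how to find that number from the data.

\section{Model specification}\label{sec:model}

We observe the adjacency matrix $A$ of a simple graph on $n$ nodes. Given independent $\operatorname{Uniform}(0,1)$ variables $\xi_1,\dots,\xi_n$, its entries above the diagonal are independent, with
\[
A_{ij}\mid\xi\sim\operatorname{Bernoulli}(p_{ij}),\qquad p=p(\xi),\qquad p(x)_{ij}=\rho_nf(x_i,x_j).
\]
Throughout we make the assumptions of Wolfe and Olhede (2013) on $f$ and $\rho_n$:
\begin{enumerate}
\item The graphon $f$ is symmetric, integrates to one, and is bounded away from zero. For some $0<\alpha\le1$ and $M<\infty$, it satisfies $|f(x,y)-f(x',y)|\le M|x-x'|^\alpha$.
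\item The function $\rho_nf$ is bounded away from one, and the degree $d=n\rho_n$ satisfies $d/\log^3n\to\infty$.
\end{enumerate}

Moving a node from $x$ to $x'$ changes the law of its edges by a Kullback--Leibler divergence of order at most $d|x-x'|^{2\alpha}$. We accordingly call
\[
k_0=d^{1/(2\alpha)}
\]
the \emph{resolution} of the network. For the Erd\H os--R\'enyi graphon $f\equiv1$ we set $k_0=1$ instead. We call $f$ \emph{regular} if its H\"older exponent is attained everywhere, in the sense that for some $c>0$,
\[
\int_0^1\{f(x,y)-f(x',y)\}^2\,dy\ \ge\ c\,|x-x'|^{2\alpha},\qquad 0\le x,x'\le1 .
\]
A continuously differentiable graphon is regular with $\alpha=1$ whenever the map $x\mapsto f(x,\cdot)$ is injective with nonvanishing derivative. Lacunary Fourier series give examples with $\alpha<1$.

For an array $\theta$ of edge probabilities, write
\[
\ell(\theta)=\sum_{i<j}\{A_{ij}\log\theta_{ij}+(1-A_{ij})\log(1-\theta_{ij})\}.
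\]
The probability of the observed network, or its \emph{marginal likelihood}, is
\[
P_f(A)=\int_{[0,1]^n}e^{\ell(p(x))}\,dx .
\]

\section{Main result}

Our main result is that the profile likelihood, which is computed without reference to $f$, reproduces $P_f(A)$ up to a universal factor.

An assignment $z\in\{1,\dots,k\}^n$ divides the pairs of nodes into blocks $(a,b)$, $a\le b$. Let $h_{ab}^2$ be the number of pairs in a block, and $\bar A_{ab}$ the proportion of them that are edges (zero if the block is empty). The profile log-likelihood is
\[
L(A;z)=\ell\bigl((\bar A_{z_iz_j})_{i<j}\bigr),
\]
the maximum of $\ell$ over arrays that are constant on blocks. Fix class sizes $h_a\in\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$ summing to $n$, and let $\cZ_k$ be the set of assignments with these sizes. We let $\hat z$ maximize $L(A;z)$ over any fixed set of assignments that contains $\cZ_k$. This covers both the network histogram and the unconstrained blockmodel fit. The following theorem is proved in Appendix~\ref{app:main}.

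\begin{theorem}[Profile likelihood and marginal likelihood]\label{thm:main}
Assume the model of Section~\ref{sec:model}, with $k^2\log n=o(n)$, and any one of the following:
\begin{enumerate}
\item $k\ge k_0^{2+\eta}$ for some fixed $\eta>0$, and $f$ is not constant;
\item $k/k_0\to\infty$, and $f$ is regular;
\item $k\to\infty$, and $f\equiv1$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
L(A;\hat z)=\log P_f(A)+n\log k+o_P(n).
\end{equation}
\end{theorem}

Cases 1 and 3 together cover every graphon allowed in Section~\ref{sec:model}. The threshold in case 2 is of the correct order: if $f$ is regular, $k_0^2\log n=o(n)$ and $k/k_0\to0$, then the remainder in \eqref{eq:main}, divided by $n$, tends to $-\infty$ in probability (Appendix~\ref{app:risk}).

\section{Overfitting in blockmodel approximation}\label{sec:over}

\subsection{Maximization as summation}

Let $\bar p(z)$ be the array of block averages $\bar p_{ab}$ of $p$, and let $\D(\cdot\,\|\,\cdot)$ be the Bernoulli Kullback--Leibler divergence. As in Choi, Wolfe and Airoldi (2012), we separate the fitting of block means from the rest of the likelihood:
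\begin{equation}\label{eq:split}
\begin{gathered}
L(A;z)-\ell(p)=X(z)+Y(z),\\
X(z)=\sum_{a\le b}h_{ab}^2\D(\bar A_{ab}\,\|\,\bar p_{ab}),\qquad Y(z)=\ell(\bar p(z))-\ell(p).
\end{gathered}
\end{equation}
We measure the bias of an assignment by $B(z)=\rho_n^{-1}\sum_{i<j}(p_{ij}-\bar p_{z_iz_j})^2$.

Here is the heuristic behind Theorem~\ref{thm:main}. Each $X(z)$ is a log-likelihood ratio statistic, and its far tail is exponential with rate one. If these statistics were independent of each other and of $Y$, as in the random energy model of Derrida (1981), then $\max_z\{X(z)+Y(z)\}$ would be close to $\log\sum_ze^{Y(z)}$. That sum is essentially $k^nP_f(A)e^{-\ell(p)}$.

The upper bound in \eqref{eq:main} is a coding inequality in the manner of Shtarkov (1987). The lower bound must overcome two obstacles:
\begin{enumerate}
\item \emph{Dependence between assignments}: The $X(z)$ are strongly correlated. We plant a faint sign pattern in the blocks, with strength equal to the entropy of the available assignments, and show that it barely changes the law of the network. The same pattern can then be found in a network where nothing was planted.
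\item \emph{Dependence between signal and noise}: The same edges determine which assignments fit the graphon and which fit the pattern. We separate these roles by interpolation, using the fact that the graphon is nearly of low rank while the pattern has a flat spectrum.
\end{enumerate}
The first step uses the planting method of Achlioptas and Coja-Oghlan (2008) and the concentration argument of Frieze (1990). Its accounting of partial overlaps is related to Joseph and Barron (2012), Banks et al.\ (2016) and Niles-Weed and Zadik (2020). Here the available assignments come from a posterior distribution with no product structure, and the permitted error is $o(1)$ per node against a diverging entropy.

For a correctly specified blockmodel with fixed $k$, complete-data and marginal likelihoods agree because the labels can be recovered (Bickel et al., 2013). In Theorem~\ref{thm:main} they cannot be recovered. That pure noise contains apparent communities is also well known (Guimer\`a, Sales-Pardo and Amaral, 2004). For two classes, their strength is given by a spin-glass constant (Dembo, Montanari and Sen, 2017). Case 3 shows that no such constant survives as $k$ grows: the log-likelihood ratio is $n\log k+o_P(n)$.

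\subsection{The apparent certainty of a fitted blockmodel}

Let $Q_\theta$ denote the stochastic blockmodel with independent uniform labels and $k\times k$ probability matrix $\theta$, and let $\hat\theta=(\bar A_{ab})$ be the matrix fitted at $\hat z$.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:main},
\[
\log Q_{\hat\theta}(A)=\log P_f(A)+o_P(n),\qquad \log Q_{\hat\theta}(\hat z\mid A)=o_P(n).
\]
\end{corollary}

\begin{proof}
The matrix $\hat\theta$ takes at most $n^{2k(k+1)}=e^{o(n)}$ values, and $\E\{Q_\theta(A)/P_f(A)\}\le1$ for each. By Markov's inequality,
\[
L(A;\hat z)-n\log k=\log Q_{\hat\theta}(A,\hat z)\le\log Q_{\hat\theta}(A)\le\log P_f(A)+o_P(n).
\]
By \eqref{eq:main}, the two ends differ by $o_P(n)$.
\end{proof}

Thus, even in an Erd\H os--R\'enyi graph, the fitted model explains the data as well as the truth does, and reports vanishing uncertainty per node about its own labels.

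\section{Exact blockmodel risk under model misspecification}

We now measure the error of the fitted probabilities by
\[
R(z)=\sum_{i<j}\D(\bar A_{z_iz_j}\,\|\,p_{ij}).
\]
With the arguments in this order, the loss is finite even if a fitted block has no edges. Section~\ref{sec:mse} treats the opposite order. The next theorem is proved in Appendix~\ref{app:risk}.

\begin{theorem}[Risk of the profile likelihood estimator]\label{thm:risk}
Assume the model of Section~\ref{sec:model}, with $\max(k,k_0)^2\log n=o(n)$.
\begin{enumerate}
\item If $f$ is regular and $k\ge k_0$, then $B(\hat z)=O_P(n)$ and
\[
R(\hat z)=n\log(k/k_0)+O_P(n).
\]
\item If $f$ is regular and $k=O(k_0)$, then $R(\hat z)/\{n(k_0/k)^{2\alpha}\}$ is bounded away from zero and infinity in probability.
\item If $f$ is not constant and $\log k/\log d\to\infty$, then $R(\hat z)=\{1+o_P(1)\}\,n\log k$. If $f\equiv1$ and $k\to\infty$, then $R(\hat z)=n\log k+o_P(n)$.
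\end{enumerate}
\end{theorem}

Three regimes illustrate the result:
\begin{enumerate}
\item \emph{Homogeneous networks}: If $f\equiv1$, whether dense or sparse, each doubling of $k$ adds $\log2+o_P(1)$ to the loss per node.
\item \emph{Sparse networks}: If $f$ is regular with $\alpha=1$, $d=n^\beta$ and $k=n^\tau$, with $0<\beta/2<\tau<1/2$, then $R(\hat z)=(\tau-\beta/2)\,n\log n+O_P(n)$.
\item \emph{Ultra-sparse networks}: If $d$ is a power of $\log n$ and $k=n^\tau$ with $0<\tau<1/2$, then $R(\hat z)/(n\log n)\to\tau$ in probability, whatever the graphon.
\end{enumerate}

On this scale, the upper bound of Wolfe and Olhede (2013) for the excess likelihood risk has a term of order $n\log(1/\rho_n)\sqrt{d\log k}$. Later bounds have stochastic terms of order $n\log k+k^2$, both for least squares (Gao, Lu and Zhou, 2015; Klopp, Tsybakov and Verzelen, 2017) and for likelihood with constrained block means (Gaucher and Klopp, 2021). They are matched, up to constants, by lower bounds at least favorable parameters. Theorem~\ref{thm:risk} holds at each fixed graphon and gives the leading constant. It also shows that a regular graphon pays nothing, to leading order, for its first $k_0$ classes.

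\section{From blockmodel risk to graphon error}\label{sec:mse}

Divide $(0,1)$ into intervals whose lengths are the class proportions of $\hat z$. Let $\hat f$ be the step function with heights $\bar A_{ab}/\hat\rho_n$, where $\hat\rho_n$ is the observed edge density. The criterion of Wolfe and Olhede (2013) is
\[
\operatorname{MSE}(\hat f)=\inf_\sigma\iint\{f(\sigma(x),\sigma(y))-\hat f(x,y)\}^2\,dx\,dy,
\]
with the infimum taken over measure-preserving bijections. One might hope that a rearrangement could absorb the spurious structure. The next theorem, proved in Appendix~\ref{app:rest}, shows that it cannot.

\begin{theorem}[Error of the fitted graphon]\label{thm:mse}
Under the conditions of Theorem~\ref{thm:main}, there is a constant $c>0$ such that, with probability tending to one,
\[
\operatorname{MSE}(\hat f)\ge c\,\frac{\log(k/k_0)}{n\rho_n}.
\]
Conversely, assume the conditions of part 1 of Theorem~\ref{thm:risk}, let $\hat z$ maximize over $\cZ_k$, and let $k\log k=o(d)$. Then
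\begin{gather*}
\operatorname{MSE}(\hat f)=O_P\Bigl(\frac{1+\log(k/k_0)}{n\rho_n}\Bigr),\\
\sum_{i<j}\D(p_{ij}\,\|\,\bar A_{\hat z_i\hat z_j})=\{1+o_P(1)\}\,n\log(k/k_0)+O_P(n).
\end{gather*}
\end{theorem}

\section{Rates of convergence and the number of classes}

Take $f$ regular with $\alpha=1$. With oracle labels, bias and variance balance at $k\asymp(n^2\rho_n)^{1/4}$, where the mean-squared error is of order $(n^2\rho_n)^{-1/2}$. This is the bandwidth of Olhede and Wolfe (2014). It has $k/k_0\asymp\rho_n^{-1/4}$. If $\rho_n=o(\log^{-2}n)$, then with estimated labels it gives
\[
R(\hat z)=\frac n4\log\frac1{\rho_n}+O_P(n),\qquad \operatorname{MSE}(\hat f)\ge c\,\frac{\log(1/\rho_n)}{n\rho_n},
\]
the latter with probability tending to one. The choice $k=\lceil\sqrt{n\rho_n}\rceil$ gives $R(\hat z)=O_P(n)$ and $\operatorname{MSE}(\hat f)=O_P(1/(n\rho_n))$. The number of classes should therefore follow the average degree, and not the number of edges.

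The resolution can be found without knowing $\alpha$ or $f$. Write $\hat z_k$ for the fit with $k$ classes. The following is also proved in Appendix~\ref{app:rest}.

\begin{theorem}[The minimal penalty]\label{thm:pen}
Let $f$ be regular, and let $k_\vee$ satisfy $k_\vee/k_0\to\infty$ and $k_\vee^2\log n=o(n)$. For a fixed $\lambda$, let $\tilde k$ maximize $L(A;\hat z_k)-\lambda n\log k$ over $1\le k\le k_\vee$.
\begin{enumerate}
\item If $\lambda>1$, then $\log(\tilde k/k_0)=O_P(1)$ and $R(\hat z_{\tilde k})=O_P(n)$.
\item If $\lambda<1$, then $\log(k_\vee/\tilde k)=O_P(1)$.
\end{enumerate}
\end{theorem}

Penalized likelihood has been studied for correctly specified blockmodels by Wang and Bickel (2017) and by Hu et al.\ (2020), whose penalty contains the term $\lambda n\log k$. Theorem~\ref{thm:pen} locates the transition at $\lambda=1$ when no blockmodel is correct.

\section{Conclusion}

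We have shown that, beyond the resolution of a sparse network, the profile likelihood equals the marginal likelihood multiplied by the number of assignments, up to a factor $e^{o_P(n)}$. This identity gives the risk of the estimator, the order of its best bandwidth, and the minimal penalty.

The results concern the global maximizer, and say nothing about the cost of computing it. They leave open the range $k_0\ll k<k_0^{2+\eta}$ for graphons that are not regular, and the value of the $O_P(n)$ term in the risk. They also exclude $k$ of order $\sqrt n$, and with it dense networks at their resolution. There the $k^2$ block means contribute as much as the labels, and we expect \eqref{eq:main} to acquire a further term.

\appendix

\section{Proof of Theorem~\ref{thm:main} and its lemmas}\label{app:main}

We write $\rho=\rho_n$, let $e$ range over pairs $i<j$, and set $\|u\|^2=\rho^{-1}\sum_eu_e^2$. Positive constants $c,C$ may change from line to line, and do not depend on $n$ or $k$. Inequalities are asserted for large $n$.

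Apart from fitted values, all our edge probabilities lie in $[c\rho,\min(C\rho,1-c)]$. On this range, $\logit$ is $(C/\rho)$-Lipschitz. The summed divergence and the summed squared Hellinger distance between two such arrays are both of order $\|\theta-\theta'\|^2$. We will use the identity
\begin{equation}\label{eq:lr}
\ell(\theta)-\ell(p)=\sum_e(A_e-p_e)(\logit\theta_e-\logit p_e)-\sum_e\D(p_e\,\|\,\theta_e).
\end{equation}
Given $\xi$, its mean and variance are $O(\|\theta-p\|^2)$.

Upper bounds will be proved over all assignments, and lower bounds over $\cZ_k$. Both sets, and $P_f(A)$, are invariant under relabeling of the nodes. We may therefore number the nodes so that $\xi_1<\dots<\xi_n$, and then $\E|\xi_i-i/n|^{2\alpha}\le Cn^{-\alpha}$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For fixed $z$, the block sums take at most $n^{k(k+1)}$ values. Among graphs with given block sums, $e^{L(A;z)}$ is the probability of $A$ under a single model. Hence $\sum_Ae^{L(A;z)}\le n^{k(k+1)}$, and
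\[
\E\{e^{L(A;\hat z)}/P_f(A)\}\le k^nn^{k(k+1)}.
\]
Markov's inequality gives the upper bound in \eqref{eq:main}. The lower bound takes four steps.

\emph{Step 1: cells.} Put
\[
\Lambda=\log(k/k_0),\qquad\delta=\sqrt{\Lambda/d},\qquad K_1=\lceil\Lambda^{2/\alpha}\rceil .
\]
Let $K=\lceil k_0\rceil K_1$ in cases 1 and 2, and $K=1$ in case 3. Let $m=\lfloor k/K\rfloor$. Then $\Lambda\to\infty$ and $\log m=\Lambda-O(\log\Lambda)$. Since $\Lambda\le\log n$, we have $\delta\Lambda\to0$. Each of $1/m$, $\Lambda k^{-1/3}$ and $k\Lambda^6(\log n)/n$ is $O(\Lambda^{-2})$.

Divide the $k$ classes into $K$ \emph{cells}, each of $m$ or $m+1$ consecutive classes. Each $z\in\cZ_k$ refines a cell assignment $g(z)$. Let $\cG$ be the set of these. All $g\in\cG$ have the same number $e^{n\gamma_0}$ of refinements in $\cZ_k$. If each node picks a class in its cell uniformly and independently, the prescribed class sizes are a most likely outcome, and so have probability at least $(n+1)^{-k}$. Therefore
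\[
\gamma_0=\log m+O(\Lambda^{-2}),
\]
and a uniformly chosen refinement takes given values on a set $S$ of nodes with probability at most $(n+1)^km^{-|S|}$. Similarly, $\log|\cZ_k|=n\log k-o(n)$.

Let $t_j$ be the fraction of nodes in cells $1,\dots,j$, and define
\[
p^g_{ij}=\rho f(t_{g_i},t_{g_j}),\qquad P_0(A)=|\cG|^{-1}\sum_{g\in\cG}e^{\ell(p^g)} .
\]
Let $g^*$ be the nondecreasing element of $\cG$. In cases 1 and 2,
\[
\E\|p^{g^*}-p\|^2\le Cnd(K^{-2\alpha}+n^{-\alpha})\le Cn\Lambda^{-4},
\]
because $dn^{-\alpha}\le(k_0/k)^{2\alpha}$. In case 3 the left side is zero. In the original order of the nodes, $g^*$ is uniform on $\cG$. So the Kullback--Leibler divergence from $P_f$ to $P_0$ is $o(n)$, and
\begin{equation}\label{eq:P0}
\log P_0(A)=\log P_f(A)+o_P(n).
\end{equation}

From now on we condition on $\xi$. In cases 1 and 2 we assume that $d\sum_i|\xi_i-i/n|^{2\alpha}\le n\Lambda^{-3}$, which holds with probability tending to one. Then $\|p^{g^*}-p\|^2\le Cn\Lambda^{-3}$. All the bounds below are uniform over such $\xi$.

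\emph{Step 2: plausible cell assignments.} For a large constant $C_0$, let
\[
\cG_0=\{g\in\cG:\|p^g-p\|^2\le C_0n\Lambda\},\qquad
\Psi=n\gamma_0+\log\sum_{g\in\cG_0}e^{\ell(p^g)-\ell(p)} .
\]
By subadditivity of the square root,
\[
\E\Bigl(\sum_{g\notin\cG_0}e^{\ell(p^g)-\ell(p)}\Bigr)^{1/2}\le\sum_{g\notin\cG_0}e^{-c\|p^g-p\|^2}\le e^{-n}.
\]
The last inequality follows from $|\cG|\le e^{n\Lambda}$ in case 1, and from Lemma~\ref{lem:count} applied to dyadic shells in case 2. The sum is empty in case 3. The term $g^*\in\cG_0$ alone contributes $e^{o_P(n)}$. With \eqref{eq:P0}, this gives
\begin{equation}\label{eq:Psi}
\ell(p)+\Psi=\log P_f(A)+n\log k+o_P(n).
\end{equation}

For every set of $un$ nodes, the number of distinct restrictions of members of $\cG_0$ to that set is at most
\begin{equation}\label{eq:spread}
n^K\exp[un\{\Gamma+C\log(1/u)\}],\qquad\text{where }\Gamma\le(1-c)\log m .
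\end{equation}
In cases 1 and 3, take $\Gamma=\log K$. This is where the exponent $2+\eta$ is needed. In case 2, Lemma~\ref{lem:count} gives $\Gamma=O(\log\Lambda)$.

\emph{Step 3: perturbed blockmodels.} There is a prime $k'$ with $k\le k'\le k+O(k^{2/3})$ (Ingham, 1937). For $1\le a,b\le k$, let $J_{ab}$ be the Legendre symbol of $a+b$ modulo $k'$, with zero replaced by one. The full Legendre matrix has operator norm $\sqrt{k'}$. So $J$ is a symmetric sign matrix with
\begin{equation}\label{eq:J}
\|J\|_{\rm op}^2\le(\sqrt{k'}+1)^2\le k\{1+O(k^{-1/3})\}.
\end{equation}
Write $J_e(z)=J_{z_iz_j}$ for $e=ij$.

Let $\cI$ be the set of pairs $\iota=(z,\gamma)$ with $z\in\cZ_k$, $g(z)\in\cG_0$, and $\gamma=\gamma_0+j/n$ for an integer $0\le j\le\log|\cG_0|$. By \eqref{eq:spread}, $\gamma\asymp\Lambda$ and $|\cI|\le e^{Cn\Lambda}$. For a large constant $C_1$, put
\[
\epsilon^2=\frac{4\gamma}{n(1+C_1\delta)},\qquad (T_\iota\theta)_e=\theta_e+\epsilon J_e(z)\sqrt{\theta_e(1-\theta_e)} .
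\]
The array $T_\iota p^{g(z)}$ is constant on the blocks of $z$, so $L(A;\hat z)\ge\ell(T_\iota p^{g(z)})$. Define
\[
a_e(\iota)=\logit p^{g(z)}_e-\logit p_e,\qquad b_e(\iota)=\logit(T_\iota p)_e-\logit p_e .
\]
Then $|a_e|\le C$, $\sum_e\rho a_e^2\le Cn\Lambda$, and
\begin{equation}\label{eq:b}
b_e=\frac{\epsilon J_e(z)}{\sqrt{p_e(1-p_e)}}\{1+O(\delta)\}=O(\delta).
\end{equation}
With $\tilde A_e=(A_e-p_e)/\sqrt{p_e(1-p_e)}$, let
\[
U_\iota(A)=\ell(T_\iota p)-\ell(p)=\sum_e\log\{1+\epsilon J_e(z)\tilde A_e\}.
\]
Let $A'$ be an independent copy of $A$, given $\xi$. Independently for each $e$, let $A^t_e$ equal $A_e$ with probability $t$, and $A'_e$ otherwise. With $\ell$ always computed from $A$, set
\[
H_t(\iota)=\ell(p^{g(z)})-\ell(p)+U_\iota(A^t),\qquad
\Phi_\beta(t)=\E\log\sum_{\iota\in\cI}e^{\beta H_t(\iota)} .
\]

\emph{Step 4: comparison.} First take $t=0$, and condition on $A$. Order $\cG_0$ by decreasing likelihood. By the bound on the harmonic sum, there is an $r$ such that the $r$th member carries at least a fraction $1/\{r(1+\log|\cG_0|)\}$ of the total likelihood. Let $\cS$ consist of the first $r$ members. Each $g\in\cS$ has
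\[
\ell(p^g)-\ell(p)\ge\Psi-n\gamma_0-\log r-o(n).
\]
Lemma~\ref{lem:plant}, applied to $A'$, now gives $\E\max_\iota H_0(\iota)\ge\E\Psi-o(n)$. Hence
\[
\Phi_2(0)\ge2\E\Psi-o(n).
\]
Since $\E e^{U_\iota(A')}=1$, Jensen's inequality gives $\Phi_1(0)\le\E\Psi+o(n)$. Now use $\sum e^{2H}\le e^{\max H}\sum e^H$ and Lemma~\ref{lem:decouple}:
\[
\E\max_\iota H_1(\iota)\ge\Phi_2(1)-\Phi_1(1)\ge\E\Psi-o(n).
\]

Changing one edge changes $\max_\iota H_1(\iota)-\Psi$ by at most $C$, and by at most $C\delta$ in case 3. By the Efron--Stein inequality, its variance is $O(nd)$ in cases 1 and 2, where $d=o(n)$, and $O(n\Lambda)$ in case 3. So $\max_\iota H_1(\iota)\ge\Psi-o_P(n)$. By Lemma~\ref{lem:orth},
\[
L(A;\hat z)\ge\ell(p)+\Psi-o_P(n),
\]
and \eqref{eq:Psi} completes the proof.
\end{proof}

\subsection{Auxiliary lemmas needed for Theorem~\ref{thm:main}}

The first three lemmas use the notation above.

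\begin{lemma}\label{lem:plant}
Let $\cS\subseteq\cG_0$ be a fixed nonempty set, and let $\gamma=\gamma_0+\lfloor\log|\cS|\rfloor/n$. Then, uniformly in $\cS$,
\[
\E\max_{z\in\cZ_k:\,g(z)\in\cS}U_{(z,\gamma)}(A)\ge n\gamma-o(n).
\]
\end{lemma}

\begin{proof}
We drop $\gamma$ from the notation. Let $\nu$ be the uniform law on $\{z\in\cZ_k:g(z)\in\cS\}$. Let $P$ be the law of $A$ given $\xi$, and let $P_z$ have density $e^{U_z}$ with respect to $P$. The mixture $\int P_z\,d\nu$ has density $F=\int e^{U_{z'}}\,d\nu(z')$. The main task is to show that, uniformly over $z$ in the support of $\nu$,
\begin{equation}\label{eq:quiet}
P_z(\log F\le Cn\Lambda^{-2})\to1 .
\end{equation}

\emph{Overlaps.} Fix $z$, and let $h=\lceil n/k\rceil$. For another assignment $z'$, let $N_{aa'}$ count the nodes with $z_i=a$ and $z_i'=a'$. Call an entry \emph{large} if it exceeds $h\Lambda^{-6}$, and \emph{dominant} if it exceeds $h/2$. Write $N=N^++N^-$, where $N^+$ retains the large entries. Let $S$ be the set of nodes counted by $N^+$, and let $y$ be the restriction of $z'$ to $S$. We call $(S,y)$ the \emph{type} of $z'$. It determines the following quantities:
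\begin{itemize}
\item $q=|S|/n$ and $u=1-q$;
\item $v$, the fraction of all nodes that lie in entries that are large but not dominant;
\item $w$, equal to $2/n^2$ times the number of pairs $e$ inside $S$ with $J_e(z)\ne J_e(z')$;
\item $s=qu+w$.
\end{itemize}

We have $\sum_{i,j}J_{z_iz_j}J_{z_i'z_j'}=\tr(JNJN^{\mathsf T})$, and restricting $i$ and $j$ to $S$ replaces $N$ by $N^+$. For any two matrices,
\[
|\tr(JN_1JN_2^{\mathsf T})|\le\|J\|_{\rm op}^2\|N_1\|_F\|N_2\|_F .
\]
Here $\|N^-\|_F^2\le hn\Lambda^{-6}$ and $\|N^+\|_F^2\le hn(q-v/2)$. By \eqref{eq:J}, the terms involving $N^-$ give
\begin{equation}\label{eq:outside}
\sum_{e\not\subseteq S}J_e(z)J_e(z')\le Cn^2\Lambda^{-3}.
\end{equation}
The term involving only $N^+$ gives $q^2-2w-2/n\le q-v/2+O(k^{-1/3})$. Therefore
\begin{equation}\label{eq:v}
v\le4s+O(k^{-1/3}),\qquad\min(q,u)\le2s .
\end{equation}

\emph{The number of types.} Each row of $N$ has at most $\Lambda^6$ large entries, and at most one dominant entry. To specify a type, give the positions of these entries, the set $S$, the nodes in large entries that are not dominant, and one of at most $\Lambda^6$ labels for each such node. The binary entropy of $x$ is at most $x\log(e/x)\le2x\log\Lambda+\Lambda^{-2}$. So the number of types with given $(q,v)$ is at most $n^{-3}e^{x(q,v)}$, where
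\[
x(q,v)=Cn[\{\min(q,u)+v\}\log\Lambda+\Lambda^{-2}].
\]
By \eqref{eq:v}, every type satisfies
\begin{equation}\label{eq:x}
x(q,v)\le Cn(s\log\Lambda+\Lambda^{-2}).
\end{equation}
There are at most $(n+1)^2$ values of $(q,v)$. Thus the sum of $e^{-x(q,v)}$ over all types tends to zero, which justifies the union bounds below.

\emph{The mass of a type.} Let $\mu=n^{-1}\log|\cS|$, and let $\nu(S,y)$ be the $\nu$-probability that $z'$ equals $y$ on $S$. Apply the refinement bound of Step 1 to $S$, and \eqref{eq:spread} to its complement. This gives
\[
n^{-1}\log\nu(S,y)\le-q\log m-(\mu-u\Gamma)_++Cu\log(1/u)+O(\Lambda^{-2}).
\]
We have $\gamma=\log m+\mu+O(\Lambda^{-2})$ and $\mu q^2\le qu\Gamma+(\mu-u\Gamma)_+$. Also, $u\log(1/u)$ is at most the binary entropy of $q$. Since $\log m-\Gamma\ge c\Lambda$, it follows that
\begin{equation}\label{eq:mass}
n\gamma q^2+\log\nu(S,y)\le-cn\Lambda qu+Cx(q,v).
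\end{equation}

\emph{Pairs inside $S$.} Let $W(S,y)$ be the part of $U_{z'}$ that comes from pairs inside $S$. It depends on $z'$ only through its type. Under $P_z$, the variable $\tilde A_e$ has mean $\epsilon J_e(z)$ and second moment $1+O(\delta)$, and $|\epsilon\tilde A_e|\le C\delta$. So the term $e$ of $U_{z'}$ has mean
\[
\epsilon^2\{J_e(z)J_e(z')-1/2+O(\delta)\}.
\]
For $C_1$ large, this is at most $2\gamma/n$ if the signs agree, and negative if they do not. Hence $W(S,y)$ has mean at most $n\gamma(q^2-w)$.

If $q\le1/2$, then $W(S,y)$ has variance at most $Cn\Lambda q^2\le Cn\Lambda s$. If $q>1/2$, consider $W(S,y)-U_z$ instead. Its terms vanish on the pairs inside $S$ whose signs agree, so its variance is at most $Cn\Lambda(u+w)\le Cn\Lambda s$. The single variable $U_z$ has variance $O(n\Lambda)$, and is within $n\Lambda^{-2}$ of its mean with probability tending to one. All summands are bounded. By Bernstein's inequality, with probability tending to one, every type satisfies
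\begin{equation}\label{eq:inside}
W(S,y)\le n\gamma(q^2-w)+C\sqrt{n\Lambda s\,x(q,v)}+Cx(q,v).
\end{equation}

\emph{The remaining pairs.} Let $F(S,y)$ be the contribution of a type to $F$. By \eqref{eq:outside},
\[
\E_{P_z}\{F(S,y)e^{-W(S,y)}\}\le\nu(S,y)\max_{z'}\prod_{e\not\subseteq S}\{1+\epsilon^2J_e(z)J_e(z')\}\le\nu(S,y)e^{Cn\Lambda^{-2}},
\]
where the maximum is over $z'$ of this type. Apply Markov's inequality at level $e^{-x(q,v)}$, and combine the result with \eqref{eq:mass} and \eqref{eq:inside}. With probability tending to one, every type satisfies
\[
\log F(S,y)+x(q,v)\le-cn\Lambda s+C\sqrt{n\Lambda s\,x(q,v)}+Cx(q,v)\le-\tfrac c2n\Lambda s+Cx(q,v).
\]
By \eqref{eq:x}, the right side is at most $Cn\Lambda^{-2}$. Summing over types proves \eqref{eq:quiet}.

\emph{Return to $P$.} Let $G=\max_z\sum_e(A_e-p_e)b_e(z)$, with $z$ in the support of $\nu$. By \eqref{eq:b} and $\delta\Lambda\to0$, the sum indexed by $z$ has mean $2n\gamma+o(n)$ and variance $O(n\Lambda)$ under $P_z$. So the event $\{G\ge2n\gamma-o(n),\ \log F\le Cn\Lambda^{-2}\}$ has probability tending to one under the mixture. Hence
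\[
P\{G\ge2n\gamma-o(n)\}\ge\tfrac12e^{-Cn\Lambda^{-2}} .
\]
Theorem 1.1 of Klein and Rio (2005) applies to a maximum $G$ of sums of independent centered terms bounded by one, each sum having variance at most $\sigma^2$. It gives
\[
P(G\ge\E G+t)\le\exp\{-t^2/(2\sigma^2+4\E G+3t)\}.
\]
Here $\sigma^2\le Cn\Lambda$. If $\E G\le2n\gamma$, the last two displays force $\E G\ge2n\gamma-o(n)-Cn\Lambda^{-1/2}$. So $\E G\ge2n\gamma-o(n)$ in any case. Finally, $\sum_e\D(p_e\,\|\,(T_zp)_e)=n\gamma+o(n)$ uniformly in $z$, and the lemma follows from \eqref{eq:lr}.
\end{proof}

\begin{lemma}\label{lem:orth}
Uniformly over $\iota,\iota'\in\cI$,
\begin{equation}\label{eq:orth}
\sum_e\rho\{\delta a_e(\iota)^2+\delta^2|a_e(\iota)|\}=o(n),\qquad
\sum_ep_e(1-p_e)a_e(\iota)b_e(\iota')=o(n).
\end{equation}
Moreover, $\max_\iota|\ell(T_\iota p^{g(z)})-\ell(p)-H_1(\iota)|=o_P(n)$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the first sum is $O(\delta n\Lambda)=o(n)$.

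Let $\omega_e=\sqrt{p_e(1-p_e)}$. By \eqref{eq:b}, the second sum is $\epsilon\sum_e\omega_ea_eJ_e(z')+O(\delta n\Lambda)$, with $\epsilon$ and $z'$ taken from $\iota'$. Make two replacements in this expression. Replace $a_e$ by $a_e^\circ=\logit p_e^{g(z)}-\logit p_e^{g^*}$. Then replace $\omega_e$ by the value $\omega_e^\circ$ obtained on rounding each $\xi_i$ up to a multiple of $1/K_1$. We have $\|p^{g^*}-p\|^2\le Cn\Lambda^{-3}$ and $|\omega_e-\omega_e^\circ|\le C\sqrt\rho\,\Lambda^{-2}$. By the Cauchy--Schwarz inequality, each replacement costs $O(n/\Lambda)$.

Extend $(\omega^\circ_{ij}a^\circ_{ij})$ to a full $n\times n$ matrix by the same formulas. The diagonal contributes $O(\epsilon n)=o(n)$ to the sum. This matrix has rank at most $2KK_1$ and squared Frobenius norm $O(n\Lambda)$. The matrix $(J_{z_i'z_j'})$ has operator norm at most $\lceil n/k\rceil\|J\|_{\rm op}\le Cn/\sqrt k$. The remaining sum is therefore at most
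\[
C\epsilon\,\frac n{\sqrt k}\sqrt{KK_1n\Lambda}\le Cn\Lambda\sqrt{K_1/m}=o(n)
\]
in absolute value.

For the last claim, note that $T_\iota$ increases a logit $x$ by
\[
\log(1+\epsilon J_ee^{-x/2})-\log(1-\epsilon J_ee^{x/2}),
\]
whose derivative in $x$ is $O(\delta)$. So $\logit(T_\iota p^{g(z)})_e-\logit p_e=a_e+b_e+r_e$, with $|r_e|\le C\delta|a_e|$. Let $\varphi_e(x)=\log(1-p_e+p_ee^x)-p_ex$. By \eqref{eq:lr}, the difference to be bounded is
\[
\sum_e(A_e-p_e)r_e-\sum_e\{\varphi_e(a_e+b_e+r_e)-\varphi_e(a_e)-\varphi_e(b_e)\}.
\]
The first sum is $O_P(\delta n\Lambda)$ uniformly over $\cI$, by Bernstein's inequality and $|\cI|\le e^{Cn\Lambda}$. On bounded sets, $\varphi_e''$ and $\varphi_e'''$ are $O(\rho)$. So the term in braces is $p_e(1-p_e)a_eb_e+O(\rho\delta a_e^2+\rho\delta^2|a_e|)$, and \eqref{eq:orth} applies.
\end{proof}

\begin{lemma}\label{lem:decouple}
For $\beta\in\{1,2\}$, we have $\Phi_\beta(1)=\Phi_\beta(0)+o(n)$.
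\end{lemma}

\begin{proof}
Up to a nonrandom function of $\iota$, we have $H_t(\iota)=\sum_e\{A_ea_e(\iota)+A_e^tb_e(\iota)\}$. Let $\phi_e(x,y)$ be $\log\sum_\iota e^{\beta H_t(\iota)}$ with $(A_e,A_e^t)$ replaced by $(x,y)\in[0,1]^2$. Differentiating the law of each pair $(A_e,A^t_e)$ in $t$ gives
\[
\Phi_\beta'(t)=\sum_ep_e(1-p_e)\E\{\phi_e(1,1)+\phi_e(0,0)-\phi_e(1,0)-\phi_e(0,1)\}.
\]
The expression in braces is the integral of $\partial_x\partial_y\phi_e$ over the unit square. This derivative is $\beta^2$ times the covariance of $a_e$ and $b_e$ under the corresponding Gibbs law on $\cI$.

Let $\langle\cdot\rangle$ denote the average under the unmodified Gibbs law, which is proportional to $e^{\beta H_t}$. The modified law has density $1+O(|a_e|+\langle|a_e|\rangle+\delta)$ with respect to it. So the covariance equals
\[
\langle a_eb_e\rangle-\langle a_e\rangle\langle b_e\rangle+O(\delta\langle a_e^2\rangle+\delta^2\langle|a_e|\rangle).
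\]
Multiply by $p_e(1-p_e)$ and sum over $e$. By \eqref{eq:orth}, $\Phi'_\beta(t)=o(n)$ uniformly in $t$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $f$ be regular, with $d=o(n^\alpha)$ and $d\sum_i|\xi_i-i/n|^{2\alpha}=o(n)$. For every assignment $z$ into $\kappa$ classes, there are $y_1,\dots,y_\kappa\in\{1,\dots,n\}$ such that
\begin{equation}\label{eq:centres}
d\sum_i|(i-y_{z_i})/n|^{2\alpha}\le CB(z)+o(n).
\end{equation}
For $r\ge1$ and any set $T$ of $un>0$ nodes, the assignments with $B(z)\le rn$ have at most
\[
n^\kappa\bigl\{C(\kappa/k_0)\,r^{1/(2\alpha)}u^{-1-1/(2\alpha)}\bigr\}^{un}
\]
distinct restrictions to $T$. Here $B(z)\le\|\theta-p\|^2$ for every array $\theta$ that is constant on the blocks of $z$.
\end{lemma}

\begin{proof}
The last assertion holds because $\bar p(z)$ is the projection of $p$ on such arrays.

Let $\tilde p_{ij}=\rho f(i/n,j/n)$, so that $\|\tilde p-p\|^2=o(n)$. Let $s_i=\rho^{-1}\sum_{j\ne i}(\bar p_{z_iz_j}-\tilde p_{ij})^2$. Then $\sum_is_i\le4B(z)+o(n)$. Let $y_a$ minimize $s_i$ within class $a$, and choose it arbitrarily if the class is empty. For $i$ in class $a$,
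\[
4s_i\ge\rho^{-1}\sum_{j\ne i,y_a}(\tilde p_{ij}-\tilde p_{y_aj})^2\ge cd\,|(i-y_a)/n|^{2\alpha}-Cdn^{-2\alpha}-C\rho,
\]
by regularity and a Riemann sum approximation. The last two terms are $o(1)$, which proves \eqref{eq:centres}.

There are $n^\kappa$ choices of $y$. Fix one, and put $w_{ia}=|k_0(i-y_a)/n|^{2\alpha}$. For $0<t\le1$, we have $\sum_ie^{-tw_{ia}}\le C(n/k_0)t^{-1/(2\alpha)}$. By the arithmetic--geometric mean inequality, the number of maps on $T$ with $\sum_{i\in T}w_{iz_i}\le Crn$ is at most
\[
e^{Ctrn}\prod_{i\in T}\sum_ae^{-tw_{ia}}\le e^{Ctrn}\bigl\{C\kappa t^{-1/(2\alpha)}/(uk_0)\bigr\}^{un}.
\]
Take $t=u/r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:risk} and its lemmas}\label{app:risk}

If $f\equiv1$, then $P_f(A)=e^{\ell(p)}$ and $R(z)=L(A;z)-\ell(p)$, so the claim is Theorem~\ref{thm:main}. We now take $f$ nonconstant. Then $d=k_0^{2\alpha}=o(n^\alpha)$, and the condition on $\xi$ in Lemma~\ref{lem:count} holds with probability tending to one. We assume it, and write $V(z)=L(A;z)-\ell(p)$ and $\kappa=\lceil k_0\rceil$.

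\subsection{Proof of Theorem~\ref{thm:risk}}

\begin{proof}
Divide $[0,1]^n$ into cubes of side $1/\kappa$, and restrict the integral $P_f(A)$ to the cube containing $\xi$. On that cube, $\|p(x)-p\|^2\le Cn$. Jensen's inequality and \eqref{eq:lr} give
\begin{equation}\label{eq:marg}
\log P_f(A)\ge\ell(p)-n\log k_0-O_P(n).
\end{equation}
So whenever Theorem~\ref{thm:main} applies,
\begin{equation}\label{eq:Vlow}
V(\hat z)\ge n\log(k/k_0)-O_P(n).
\end{equation}
If instead $k=O(k_0)$, the nondecreasing assignment in $\cZ_k$ has bias $O(n(k_0/k)^{2\alpha})$, and hence
\begin{equation}\label{eq:Vlow2}
V(\hat z)\ge-O_P\bigl(n(k_0/k)^{2\alpha}\bigr).
\end{equation}
Passing to subsequences shows that \eqref{eq:Vlow} holds for every regular $f$ and every sequence $k\ge k_0$.

Let $f$ be regular. By \eqref{eq:split} and Lemmas~\ref{lem:Y} and \ref{lem:X}, uniformly over $k^2\log n\le n$ and $z\in\{1,\dots,k\}^n$,
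\begin{equation}\label{eq:Vup}
V(z)\le n\log(k/k_0)-cB(z)+O_P(n).
\end{equation}
At most half of the nodes lie within $n/(8k)$ of any of $k$ given points. So \eqref{eq:centres} gives
\begin{equation}\label{eq:Blow}
B(z)\ge cn(k_0/k)^{2\alpha}-o(n).
\end{equation}

For part 1, \eqref{eq:Vlow} and \eqref{eq:Vup} give $B(\hat z)=O_P(n)$. Lemma~\ref{lem:X} then bounds $X(\hat z)$ above by $n\log(k/k_0)+O_P(n)$. Since $X=V-Y$, Lemma~\ref{lem:Y} and \eqref{eq:Vlow} give the matching lower bound. Lemma~\ref{lem:R} transfers both bounds to $R(\hat z)$.

For part 2, \eqref{eq:Vlow2}--\eqref{eq:Blow} show that $B(\hat z)$ is of exact order $n(k_0/k)^{2\alpha}$ in probability. Lemmas~\ref{lem:X} and \ref{lem:R} give $cB(\hat z)\le R(\hat z)\le C\{B(\hat z)+n\}$.

For part 3, case 1 of Theorem~\ref{thm:main} applies. Combine \eqref{eq:Vlow} with the general bounds in Lemmas~\ref{lem:Y} and \ref{lem:X}. This gives $B(\hat z)=O_P(n\log k_0)$ and $X(\hat z)=n\log k+O_P(n\log k_0)$. Now apply Lemma~\ref{lem:R} with $t$ arbitrarily small.
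\end{proof}

For regular $f$, \eqref{eq:marg}, \eqref{eq:Vup} and \eqref{eq:Blow} bound the remainder in \eqref{eq:main} above by $-cn(k_0/k)^{2\alpha}+O_P(n)$. This proves the remark that follows Theorem~\ref{thm:main}.

\subsection{Auxiliary lemmas needed for Theorem~\ref{thm:risk}}

\begin{lemma}\label{lem:Y}
Let $\Gamma_0=1$ if $f$ is regular, and $\Gamma_0=\log k_0$ otherwise. Uniformly over assignments with any number of classes,
\[
Y(z)\le-cB(z)+O_P(n\Gamma_0).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lr}, it suffices to show that for each fixed $\lambda>0$,
\[
\E\max_z\Bigl[\sum_e(A_e-p_e)\{\logit\bar p(z)_e-\logit p_e\}-\lambda B(z)\Bigr]=O(n\Gamma_0).
\]
The maximum is nonnegative, as singleton classes show, so Markov's inequality then applies.

By Jensen's inequality we may replace $A-p$ by $W=A-A'$, whose entries are independent and symmetric.Next we use the contraction inequality with an offset (Meir and Zhang, 2003, Theorem 7). For independent random signs $\varepsilon_e$ and $L$-Lipschitz functions $\psi_e$, it states that $\E\max_z\{\sum_e\varepsilon_e\psi_e(u_e(z))+v(z)\}$ does not decrease when each $\psi_e(u)$ is replaced by $Lu$. Apply it conditionally on the $|W_e|$. It remains to bound
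\[
\E\max_z\Bigl[\rho^{-1}\sum_eW_e\{\bar p(z)_e-p_e\}-\lambda B(z)\Bigr]
\]
for each $\lambda>0$.

Let $x$ be obtained by permuting the $\xi_i$ uniformly within each class of $z$. Then $p(x)$ has mean $\bar p(z)$, and $\|p(x)-p\|^2$ has mean $2B(z)$. So it is enough to show, again for each $\lambda>0$, that
\begin{equation}\label{eq:chain}
\E\sup_{x\in(0,1]^n}\Bigl[\rho^{-1}\sum_eW_e\{p(x)_e-p_e\}-\lambda\|p(x)-p\|^2\Bigr]=O(n\Gamma_0).
\end{equation}

Let $x^{(j)}$ be $x$ rounded up to multiples of $2^{-j}/\kappa$, and put $E(x)=\|p(x^{(0)})-p\|^2$. Then $\|p(x)-p\|^2\ge E(x)/2-Cn$. For each fixed $s>0$,
\[
\log\sum_{x^{(0)}}e^{-sE(x)}=O(n\Gamma_0).
\]
This follows from Lemma~\ref{lem:count} if $f$ is regular, and from counting the terms otherwise. We will also use the bound $\E\exp(\rho^{-1}\sum_eW_eu_e)\le e^{C\|u\|^2}$, valid when $\max_e|u_e|\le C\rho$.

Write $p(x)-p=\sum_{j\ge0}u^{(j)}$, with $u^{(0)}=p(x^{(0)})-p$ and $u^{(j)}=p(x^{(j)})-p(x^{(j-1)})$. Charge level $j$ the penalty $2^{-\alpha j}\lambda'E(x)$, where $\lambda'\sum_j2^{-\alpha j}=\lambda/2$. At each level use $\E\max Z\le t^{-1}\log\sum\E e^{tZ}$.

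At level zero, a small constant $t$ gives $O(n\Gamma_0)$. At level $j\ge1$, take $t=2^{\alpha j}$. Then $|tu_e^{(j)}|\le C\rho/\sqrt d$, so $\|tu^{(j)}\|^2\le Cn$. Each $x^{(0)}$ arises from $2^{jn}$ points $x^{(j)}$. This level therefore contributes $O(2^{-\alpha j}n(j+\Gamma_0))$. Summing over $j$ proves \eqref{eq:chain}.
\end{proof}

\begin{lemma}\label{lem:X}
With probability tending to one, the following hold for all $k$ with $k^2\log n\le n$ and all $z\in\{1,\dots,k\}^n$. First, $X(z)\le n\log k+Cn$. Second, if $f$ is regular,
\[
X(z)\le n\log(k/k_0)+\frac n{2\alpha}\log\{1+B(z)/n\}+Cn .
\]
\end{lemma}

\begin{proof}
By Theorem 1 of Hoeffding (1963), a block mean equals $x$ with probability at most $\exp\{-h_{ab}^2\D(x\,\|\,\bar p_{ab})\}$. So $\E e^{X(z)}\le n^{k(k+1)}\le e^{2n}$. The first claim follows by a union bound. For the second, apply the union bound to each set $\{z:B(z)\le2^jn\}$, whose size is bounded by Lemma~\ref{lem:count} with $u=1$. Only $O(\log n)$ values of $j$ are needed, and each has failure probability at most $e^{-n}$.
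\end{proof}

\begin{lemma}\label{lem:R}
For each $t>0$ there is a $C_t$ such that, for all $z$,
\[
\max\{X(z),cB(z)\}\le R(z)\le(1+t)X(z)+C_tB(z).
\]
If $f$ is regular, then with probability tending to one, $R(z)\le X(z)+C\{B(z)+n\}$ for all $z$.
\end{lemma}

\begin{proof}
Let $v_{ab}\le C$ be the variance of $p_e/\rho$ over block $(a,b)$, so that $B(z)=\rho\sum h_{ab}^2v_{ab}$. The bound $R\ge cB$ follows from $\D(x\,\|\,y)\ge(\sqrt x-\sqrt y)^2$.

The contribution of block $(a,b)$ to $R-X$ is
\[
\bar A_{ab}\sum_e\log\frac{\bar p_{ab}}{p_e}+(1-\bar A_{ab})\sum_e\log\frac{1-\bar p_{ab}}{1-p_e},
\]
with both sums taken over the block. Their linear Taylor terms vanish. Hence
\[
0\le R(z)-X(z)\le C\sum_{a\le b}h_{ab}^2(\bar A_{ab}+\rho)v_{ab}.
\]
The variational formula for divergence gives $\bar Av\le t\D(\bar A\,\|\,\bar p)+t\bar p(e^{v/t}-1)$, which proves the general upper bound.

For regular $f$, let $r_a$ be the average of $|\xi_i-y_a/n|^{2\alpha}$ over class $a$, with $y$ from Lemma~\ref{lem:count}. Then $v_{ab}\le C(r_a+r_b)$. With probability tending to one, all degrees are at most $Cd$. On that event, $R-X\le Cd\sum_ir_{z_i}$, which is at most $C\{B(z)+n\}$ by \eqref{eq:centres}.
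\end{proof}

\section{Proofs of Theorems~\ref{thm:mse} and \ref{thm:pen}}\label{app:rest}

\subsection{Proof of Theorem~\ref{thm:mse}}

\begin{proof}
A variance calculation gives $\hat\rho_n/\rho=1+O_P(n^{-1/2})$. Since $1/n=O(1/d)$, we may replace $\hat\rho_n$ by $\rho$ in $\hat f$.

Fix a bijection $\sigma$. Independently for each node $i$, draw a uniform point from the interval of class $\hat z_i$ and apply $\sigma$. Round the result up to a multiple $x_i$ of $1/\kappa$, where $\kappa=\lceil k_0\rceil$. The law of $(x_i,x_j)$ depends only on $(\hat z_i,\hat z_j)$. Therefore
\begin{align*}
L(A;\hat z)-\E_x\ell(p(x))&=\sum_{i<j}\E_x\D(\bar A_{\hat z_i\hat z_j}\,\|\,p(x)_{ij})\\
&\le Cnd\iint\{f(\sigma(s),\sigma(t))-\hat f(s,t)\}^2\,ds\,dt+Cn,
\end{align*}
using $\D(a\,\|\,b)\le(a-b)^2/\{b(1-b)\}$.

There are $\kappa^n$ grid points $x$, and $\E\{e^{\ell(p(x))}/P_f(A)\}\le1$ for each. So
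\[
\max_x\ell(p(x))\le\log P_f(A)+n\log\kappa+O_P(1).
\]
By Theorem~\ref{thm:main}, $L(A;\hat z)-\E_x\ell(p(x))\ge n\log(k/\kappa)-o_P(n)$, uniformly in $\sigma$. Since $k/k_0\to\infty$, the lower bound follows.

For the converse, there are at most $\exp\{C(n/k)\log k\}$ possible pairs of classes. Hoeffding's bound shows that, with probability tending to one, $h_{ab}^2\D(\bar A_{ab}\,\|\,\bar p_{ab})\le C(n/k)\log k$ for all blocks of all $z\in\cZ_k$. As $h_{ab}^2\asymp n^2/k^2$ and $k\log k=o(d)$, every $|\bar A_{ab}-\bar p_{ab}|$ is then $o(\rho)$. Hence
\[
\sum_{i<j}\D(p_{ij}\,\|\,\bar A_{\hat z_i\hat z_j})=O(B(\hat z))+\sum_{a\le b}h_{ab}^2\D(\bar p_{ab}\,\|\,\bar A_{ab})=O(B(\hat z))+\{1+o(1)\}X(\hat z).
\]
Finally, give each node a subinterval of length $1/n$ in its class, and let $\sigma$ send that of node $i$ to $((i-1)/n,i/n]$. This gives
\[
\operatorname{MSE}(\hat f)\le C\{X(\hat z)+B(\hat z)\}/(nd)+O_P(n^{-\alpha}).
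\]
Both claims now follow from the bounds on $X(\hat z)$ and $B(\hat z)$ in Appendix~\ref{app:risk}, and from $d=o(n^\alpha)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pen}}

\begin{proof}
The value $\tilde k$ maximizes $\Pi(k)=V(\hat z_k)/n-\lambda\log(k/k_0)$. By \eqref{eq:Vup}, uniformly over $k\le k_\vee$,
\[
\Pi(k)\le(1-\lambda)\log(k/k_0)-cB(\hat z_k)/n+O_P(1).
\]

Let $\lambda>1$. By \eqref{eq:Vlow}, $\Pi(\tilde k)\ge\Pi(\lceil k_0\rceil)\ge-O_P(1)$. Thus $(\lambda-1)\log(\tilde k/k_0)+cB(\hat z_{\tilde k})/n$ is bounded above in probability. With \eqref{eq:Blow}, this gives $\log(\tilde k/k_0)=O_P(1)$ and $B(\hat z_{\tilde k})=O_P(n)$. Lemmas~\ref{lem:X} and \ref{lem:R} then give $R(\hat z_{\tilde k})=O_P(n)$.

Let $\lambda<1$. By \eqref{eq:Vlow}, $\Pi(\tilde k)\ge\Pi(k_\vee)\ge(1-\lambda)\log(k_\vee/k_0)-O_P(1)$. Comparing this with the upper bound gives $\log(k_\vee/\tilde k)=O_P(1)$.
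\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. In \emph{Proc. 49th IEEE FOCS}, 793--802.

Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. In \emph{Proc. 29th COLT}, 383--416.

Bickel, P. J. and Chen, A. (2009). A nonparametric view of network models and Newman--Girvan and other modularities. \emph{Proc. Natl. Acad. Sci. USA} \textbf{106} 21068--21073.

Bickel, P., Choi, D., Chang, X. and Zhang, H. (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. \emph{Ann. Statist.} \textbf{41} 1922--1943.

Choi, D. S., Wolfe, P. J. and Airoldi, E. M. (2012). Stochastic blockmodels with a growing number of classes. \emph{Biometrika} \textbf{99} 273--284.

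Dembo, A., Montanari, A. and Sen, S. (2017). Extremal cuts of sparse random graphs. \emph{Ann. Probab.} \textbf{45} 1190--1217.

Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. \emph{Phys. Rev. B} \textbf{24} 2613--2626.

Frieze, A. M. (1990). On the independence number of random graphs. \emph{Discrete Math.} \textbf{81} 171--175.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. \emph{Ann. Statist.} \textbf{43} 2624--2652.

Gaucher, S. and Klopp, O. (2021). Maximum likelihood estimation of sparse networks with missing observations. \emph{J. Statist. Plann. Inference} \textbf{215} 299--329.

Guimer\`a, R., Sales-Pardo, M. and Amaral, L. A. N. (2004). Modularity from fluctuations in random graphs and complex networks. \emph{Phys. Rev. E} \textbf{70} 025101.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} \textbf{58} 13--30.

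Hu, J., Qin, H., Yan, T. and Zhao, Y. (2020). Corrected Bayesian information criterion for stochastic block models. \emph{J. Amer. Statist. Assoc.} \textbf{115} 1771--1783.

Ingham, A. E. (1937). On the difference between consecutive primes. \emph{Quart. J. Math.} \textbf{8} 255--266.

Joseph, A. and Barron, A. R. (2012). Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. \emph{IEEE Trans. Inform. Theory} \textbf{58} 2541--2557.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} \textbf{33} 1060--1077.

Klopp, O., Tsybakov, A. B. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.} \textbf{45} 316--354.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} \textbf{4} 839--860.

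Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. In \emph{Adv. Neural Inf. Process. Syst.} \textbf{33}.

Olhede, S. C. and Wolfe, P. J. (2014). Network histograms and universality of blockmodel approximation. \emph{Proc. Natl. Acad. Sci. USA} \textbf{111} 14722--14727.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} \textbf{23} 175--186.

Song, Y. and Olhede, S. C. (2026). nethist: An R package for nonparametric graphon estimation via network histograms. Preprint arXiv:2609.01937.

Wang, Y. X. R. and Bickel, P. J. (2017). Likelihood-based model selection for stochastic block models. \emph{Ann. Statist.} \textbf{45} 500--528.

Wolfe, P. J. and Olhede, S. C. (2013). Nonparametric graphon estimation. Preprint arXiv:1309.5936.

\endgroup

\end{document}
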